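# Consistency Thresholds for Fine-Grained Change Point Detection in the TOPIC-PYP Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The TOPIC-PYP model of Wang et al. (2025) gives each topic of a text stream its own change points. Its consistency theorem fixes the number $T$ of moments, sends the number $D$ of documents per moment and the document length $N$ to infinity, and gives no rate. Its statement also omits a symmetry: at most the multiset of topic segments can be identified. We prove finite-sample bounds for the recovery of this multiset by the unmodified posterior.

We fix the vocabulary, the number $K$ of topics and a symmetric Dirichlet law for the topic proportions. The true topics stay away from the boundary of the simplex and, when active together, from each other. Let $N\ge K$ be fixed and let $n=TD$. Let $\Delta$ measure the smallest change, and let $L$ be the length of the shortest stretch between changes. If $D\Delta^2\ge C$, $DL\Delta^2\ge C\log n$, and there are at most $c\log n$ segments, the posterior finds the correct number of segments. Its probability of misplacing any of them is controlled by Chernoff information, with the optimal exponent when topics change one at a time. Both logarithms have the right order for this posterior. In particular, it is inconsistent for some truths with $O(\log n)$ widely spaced changes of constant size. Finally, for fixed $T$, a vocabulary of at least $2K$ words, and almost every truth, two words per document suffice.

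**Keywords:** Change Point Detection, Chernoff Information, Pitman-Yor Process, Posterior Consistency, Topic Models

## 1. Introduction

News archives, journals and social media produce text in time order, and the vocabulary attached to a subject can shift abruptly. A reader who follows such a stream through a topic model wants to know when a shift occurred and which topic it affected.

Wang et al. (2025) call this task fine-grained change point detection and propose TOPIC-PYP for it. The model combines latent Dirichlet allocation (LDA, Blei et al., 2003) with a Beta-Bernoulli prior on the change points of each topic and a Pitman-Yor prior on its word distributions. Their Theorem 1 asserts that the posterior concentrates on the true matrix of change indicators when $T$ is fixed and $D,N\to\infty$. Their Theorem 2 gives a contraction rate for the convex hull of the topics, with an exponent that worsens as segments are added.

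These statements leave open the cases of short documents, long horizons and small changes. The first also needs a correction, because the data reveal neither the topic labels nor how to connect segments when several topics change together.

In this work, we correct the consistency theorem and make it quantitative. We fix $K$, the vocabulary size $V$ and the hyperparameters. For the first three results below, the topics active at each moment lie in a fixed compact set of tuples of distinct interior vectors, and $N\ge K$. If these tuples are linearly independent, $N\ge3$ is enough.

1. **Recovery of change points.** Suppose that $D\Delta^2\ge C$, $DL\Delta^2\ge C\log n$ and $S^*\log N\le c\log n$, where $S^*$ is the true number of segments. For fixed $N$, the expected posterior error is at most $Cn^{-c}+C\sum_j e^{-(1-\varepsilon)D\kappa_j}$, where $\kappa_j$ is a Chernoff information attached to the $j$th change time (Theorem 1).
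2. **Recovery of topics.** Under the same conditions, with $S^*$ and $N$ bounded, each topic vector is learned at the parametric rate for the number of documents in its own segment (Theorem 2).
3. **Sharpness.** For fixed $N$ and one change at a time, no method has a better exponent. Neither logarithmic condition can be improved in order for this posterior (Theorem 3).
4. **Document length.** For fixed $T$, $V\ge2K$ and almost every truth, consistency holds along every nondecreasing sequence of lengths $N\ge2$ (Theorem 4).

The main difficulty is that segments of different topics overlap and their labels are hidden, so the marginal likelihood does not factor over segments. We handle this by encoding an arbitrary fitted segmentation through its surplus segments and its badly fitted stretches.

Section 2 reviews earlier work. Section 3 describes the model and states the results, and Section 4 discusses what remains open. The proofs are in Appendix A.

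## 2. Related Work

### 2.1 Change points in topic models

Lu et al. (2022) model change points shared by all topics, and Bose and Mukherjee (2021) study changes in topic proportions. Gao et al. (2026) give guarantees for topics under mild temporal drift. Zhang et al. (2026) address a related attribution problem, namely which mode of a tensor factor model has changed. The closest work is Wang et al. (2025). We know of no other posterior consistency theorem for the change points of individual topics.

### 2.2 Consistency of change point methods

Lian (2010), Martin and Shen (2017), and Guha and Datta (2021) study posterior contraction and model selection in change point models with a single segmentation. The roles of jump size and spacing in detection and localization are well understood for mean changes (Verzelen et al., 2023), and our conditions on $\Delta$ and $L$ follow that literature. The matching of unlabeled overlapping segments does not arise there. Neither does the failure in Theorem 3(iii), which requires at least two segmentations.

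### 2.3 Estimation in static topic models

Nguyen (2015) proved the polytope rates on which Wang et al. (2025) build. Moment methods give parametric or nearly parametric rates at fixed document length (Anandkumar et al., 2012; Wang, 2019; Do et al., 2025). Nguyen and Ho (2026) obtain minimax rates with unknown Dirichlet parameters. Our Lemma 2 is a static inverse bound of this known type, proved here for completeness.

We also use the cellwise analysis of marginal likelihoods from Walker (2004), the testing exponent of Chernoff (1952), and the martingale argument of Doob (1949). The idea that nonstationarity can make second moments sufficient is familiar from source separation (Pham and Cardoso, 2001).

## 3. Methodology

### 3.1 Model description

Fix $K,V\ge2$ and let $\Omega$ be the probability simplex in $\mathbb R^V$. The hyperparameters $\lambda_0,\lambda_1,\gamma,\alpha>0$, $0\le a<1$ and $b>-a$ are fixed. TOPIC-PYP has three stages.

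1. *Change points.* Independently for each topic $k$, draw $\pi_k\sim\mathrm{Beta}(\lambda_0,\lambda_1)$. Set $i_{k,1}=0$ and draw $i_{k,t}\sim\mathrm{Bernoulli}(\pi_k)$ independently for $2\le t\le T$. Each one in row $k$ of $\mathcal I=(i_{k,t})$ starts a new segment.
2. *Topics.* Draw $h_k\sim\mathrm{Dir}(\gamma,\dots,\gamma)$. Give each segment of row $k$ an independent vector from $\mathrm{PYP}(a,b,h_k)$. Write $\Phi$ for all these vectors and $\Phi_t\in\Omega^K$ for those active at moment $t$.
3. *Documents.* At each moment $t$, draw $D$ independent documents $W_{t,d}$ from $P_{\Phi_t}$, where
$$
P_A(w_1,\dots,w_N)=\mathbb E_{\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)}\prod_{i=1}^N\sum_{k=1}^K\theta_kA_{k,w_i}.
$$

Let $\Pi$ be the prior of $(\mathcal I,\Phi)$, which we do not truncate. The corpus $\mathcal W$ has $n=TD$ documents. It is generated by a true parameter $(\mathcal I^*,\Phi^*)$, to which $\mathbb E$ and $\mathbb P$ refer.

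A *piece* $p$ is a segment $I_p$ of one row, of length $\ell_p$, together with its vector $\phi_p$. There are $Q$ change points in total and $S=K+Q$ pieces. True quantities carry a star, and true pieces are indexed by $q$. We measure errors by
$$
\rho^2(A,A')=\min_{\sigma}\sum_{k}\|A_k-A'_{\sigma(k)}\|^2,
\qquad
\mathcal L=D\sum_{t=1}^T\rho^2(\Phi_t,\Phi_t^*),
$$
where $\sigma$ ranges over permutations.

### 3.2 Identifiability of change points

The prior and the likelihood are invariant under permutations of the rows. Hence $\Pi(\mathcal I=\mathcal I^*\mid\mathcal W)\le1/2$ whenever two rows of $\mathcal I^*$ differ, and Theorem 1 of Wang et al. (2025) cannot hold literally. This is ordinary label switching (Stephens, 2000).

Relabeling is not the only ambiguity. Let $\mathrm{Seg}(\mathcal I)$ be the multiset of segments of $\mathcal I$. The matrices
$$
\begin{pmatrix}0&1&1&0\\0&0&1&1\end{pmatrix}
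\quad\text{and}\quad
\begin{pmatrix}0&1&1&1\\0&0&1&0\end{pmatrix}
$$
are not row permutations of each other, but they have the same segments. Any two matrices with the same segments generate the same distributions, since each vector can be carried along with its segment. We therefore study the error event
$$
\mathcal E=\{\mathrm{Seg}(\mathcal I)\ne\mathrm{Seg}(\mathcal I^*)\}.
$$

If no two topics change together, the segments can be chained in only one way, so they determine $\mathcal I^*$ up to labels. If all topics always change together, they determine $\mathcal I^*$ exactly.

### 3.3 Posterior consistency

**Assumption 1** *All $\Phi_t^*$ belong to a fixed compact set $\mathcal K\subset\Omega^K$ of tuples with positive entries. Moreover, $N\ge N_0$, where either $N_0=K$ and every tuple in $\mathcal K$ has distinct vectors, or $N_0=3$ and every tuple in $\mathcal K$ has linearly independent vectors.*

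Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $K,V,\mathcal K$ and the hyperparameters. The values of $c$ and $C$ may change between occurrences.

Let $\tau_1<\dots<\tau_J$ be the distinct true change times, with $\tau_0=1$ and $\tau_{J+1}=T+1$. The intervals $[\tau_j,\tau_{j+1})$ are called *blocks*, and $L$ is the smallest block length. Let $\Delta$ be the smallest distance between the vectors of two different true pieces that are active at the same moment or at consecutive moments. Our conditions are
$$
\text{(C1) } D\Delta^2\ge C_0,\qquad
\text{(C2) } DL\Delta^2\ge C_0\log n,\qquad
\text{(C3) } S^*\log N\le \frac{\log n}{C_0}.
$$

Call a true piece *outgoing*, *incoming* or *persistent* at $\tau_j$ if it is active at $\tau_j-1$ but not at $\tau_j$, at $\tau_j$ but not at $\tau_j-1$, or at both. A *hybrid* is a set of $K$ of these pieces that contains all the persistent ones. The sets $A_j^-$ and $A_j^+$ of pieces active before and after the change are hybrids. Using the Chernoff information
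$$
\kappa(P,P')=\max_{0\le s\le1}\Big\{-\log\sum_wP(w)^{1-s}P'(w)^s\Big\},
$$
define
$$
\kappa_j=\min\{\kappa(P_A,P_H):A\in\{A_j^-,A_j^+\},\ H\ne A\text{ a hybrid}\},
\qquad
\bar\kappa_j=\kappa(P_{A_j^-},P_{A_j^+}).
$$
By Lemma 2, $c\Delta^2\le\kappa_j\le\bar\kappa_j$. If only one topic changes at $\tau_j$, then $\kappa_j=\bar\kappa_j$.

**Theorem 1** *Under Assumption 1, there are constants $c,C,C_0$ with the following properties.*

*(i) Under (C1)–(C3),*
$$
\mathbb E\,\Pi(\mathcal E\mid\mathcal W)\le Cn^{-c}+N^{CS^*}e^{-cD\Delta^2}.
$$

*(ii) Fix $N$ and $\varepsilon\in(0,1)$, and allow the constants to depend on them. Under (C1)–(C3),*
$$
\mathbb E\,\Pi(\mathcal E\mid\mathcal W)\le Cn^{-c}+C\sum_{j=1}^Je^{-(1-\varepsilon)D\kappa_j}.
$$

*(iii) Fix $T$ and a truth with $\Delta>0$. Let the corpus grow by adding documents and words, with nondecreasing lengths $N_0\le N_D\le D^{c/S^*}$ for large $D$. Then $\Pi(\mathcal E\mid\mathcal W)\to0$ almost surely as $D\to\infty$.*

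The proof is in Appendix A.4. The documents need not grow, the horizon may be arbitrarily long relative to $D$, and the changes may shrink. The next theorem treats the topic vectors.

**Theorem 2** *Under Assumption 1, there are constants $c,C,C_0$ with the following properties.*

*(i) If $D\ge C_0$, then, with no condition on the changes,*
$$
\mathbb E\,\Pi\{\mathcal L+S>CS^*\log(nN)\mid\mathcal W\}\le1/n.
$$

*(ii) Assume (C1)–(C3) and let $y\ge0$. Outside a set of expected posterior probability at most $Cn^{-c}+e^{-y}$, there is a bijection $q\mapsto p(q)$ from the true to the fitted pieces such that*
$$
\sum_q\Big\{D\ell_q^*\|\phi_{p(q)}-\phi_q^*\|^2+D\Delta^2\,|I_{p(q)}\triangle I_q^*|\Big\}\le C(S^*\log N+y).
$$

The proof is in Appendix A.5. For bounded $S^*$ and $N$, part (ii) gives the rate $(D\ell_q^*)^{-1/2}$ for each vector and $(D\Delta^2)^{-1}$ for each segment, with no logarithmic factor. It applies even when $D$ is a large constant and only $T$ grows.

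For fixed $T$, part (i) bounds the Hausdorff distance between the fitted and true topic polytopes by a multiple of $\{\log(DN)/D\}^{1/2}$. The rate of Wang et al. (2025), obtained under different geometric assumptions, has exponent $1/\{2\min(S^*-1,V)\}$ and requires $N\to\infty$.

### 3.4 Sharpness of the conditions

**Theorem 3** *Fix $N$, on which the constants may depend.*

*(i) Let Assumption 1 hold with $\Delta>0$ and $L\ge2$, and let $\varepsilon>0$. Consider the $2^J$ truths obtained by postponing the changes at each $\tau_j$ by zero or one moment. For every estimator of the multiset of segments, its probability of being correct under one of these truths is at most*
$$
\exp\Big\{-c_\varepsilon\sum_{j=1}^Je^{-(1+\varepsilon)D\bar\kappa_j}\Big\}.
$$

*(ii) Let Assumption 1 hold with $Q^*=1$. If $DL\Delta^2\le c\log n$, then $\mathbb E\,\Pi(\mathcal E\mid\mathcal W)\ge1-Cn^{-c}$.*

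*(iii) Suppose that $N\ge K$, or that $N\ge3$ and $V\ge K$. There are a set $\mathcal K$ as in Assumption 1 and constants $c,C$ such that, whenever $D\ge C$ and $T\ge C\log n$, some truth with tuples in $\mathcal K$ and no simultaneous changes satisfies*
$$
\Delta\ge c,\qquad L\ge \frac{cT}{\log n},\qquad S^*\le C\log n,\qquad
\mathbb E\,\Pi(\mathcal E\mid\mathcal W)\ge1-\frac Cn.
$$

The proof is in Appendix A.6. Suppose that topics change one at a time, all $\kappa_j$ equal $\kappa$, and $J\to\infty$ subject to (C1)–(C3). Then the posterior is consistent if $D\kappa\ge(1+\varepsilon)\log J$, and no method is uniformly consistent if $D\kappa\le(1-\varepsilon)\log J$.

Part (iii) is a defect of the prior, which favors placing many changes in the same row. The posterior accepts a false change point in exchange for joining the busy period of one topic to that of another. Yet if $D/\log T\to\infty$, separate minimum distance fits at each moment recover these segments, by Lemma 2 and Hoeffding's inequality.

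The results also give the admissible time span. For fixed $N$ and $\Delta$ bounded below, consistency holds for all change patterns when $T\le c\log D$, and it can fail when $T\ge C\log D$.

### 3.5 Influence of the document length

If a null set of truths is excluded, the upper restriction on $N$ disappears and the lower one weakens.

**Theorem 4** *Fix $T$ and $\mathcal I^*$. Let the corpus grow by adding documents and words, with any nondecreasing lengths $N_D$. Suppose that $N_D\ge K$, or $N_D\ge3$ and $V\ge K$, or $N_D\ge2$ and $V\ge2K$. Then, for Lebesgue almost every $\Phi^*$, almost surely $\Pi(\mathcal E\mid\mathcal W)\to0$ as $D\to\infty$. Moreover, for each segment that occurs exactly once in $\mathrm{Seg}(\mathcal I^*)$, the posterior of its vector converges weakly to the point mass at the true vector.*

The proof is in Appendix A.7. In static LDA with $K\ge3$, two-word documents determine linearly independent topics only up to a rotation. Change points can thus make topics identifiable. One word is not enough, since small changes $\xi_1,\xi_2$ in two topics then look like the change $\xi_1+\xi_2$ in one.

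## 4. Conclusion and Discussion

We have given finite-sample conditions under which the TOPIC-PYP posterior recovers the multiset of segments and the topic vectors. For fixed document length, the detection condition and the permitted number of segments have the right order. The error exponent is optimal when topics change one at a time.

Several questions remain. First, when $N$ exceeds a small power of $n$, we prove exact recovery only for fixed $T$ and almost every truth. Second, simultaneous changes can leave a gap between $\kappa_j$ and $\bar\kappa_j$. Third, we do not track the dependence of the constants on $K$, $V$ and $\mathcal K$. Last, Theorem 3(iii) suggests studying priors that share $\pi_k$ and $h_k$ across topics.

## Appendix A. Technical Materials

Throughout, $\nu=V-1$ and $\beta=4/5$. Let $2\delta$ be the smallest entry of a tuple in $\mathcal K$, and let $\Omega_\delta=\{x\in\Omega:\min_vx_v\ge\delta\}$.

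### A.1 Properties of the prior and the likelihood

Let $w(m)$ be the prior probability of a given row with $m$ change points. Then $w(0)\ge cT^{-\lambda_0}$, and
$$
\frac{w(m+1)}{w(m)}=\frac{\lambda_0+m}{\lambda_1+T-2-m},
\qquad
\frac{c^mm!}{T^m}\le\frac{w(m)}{w(0)}\le\frac{C^mm!}{T^m}. \tag{A.1}
$$
The bounds hold because the ratio is comparable to $(m+1)/(T-1-m)$ and $\{(T-1)/e\}^m\le\prod_{i<m}(T-1-i)\le T^m$.

**Lemma 1** *For interior $h$, the law $\mathrm{PYP}(a,b,h)$ has a density $f(x\mid h)$ that is positive on the interior of $\Omega$. The function $f$ extends continuously to $\mathrm{int}\,\Omega\times\Omega$.*

**Proof** For $a=0$ the law is $\mathrm{Dir}(bh)$, and $1/\Gamma$ is continuous at zero.

For $a>0$, the Pitman-Yor weights are the normalized jumps of an $a$-stable subordinator on $[0,1]$, under a change of measure proportional to their sum raised to the power $-b$ (Pitman and Yor, 1997, Proposition 14). Before this change of measure, the masses assigned to the words are independent and distributed as $h_v^{1/a}Y$, where $Y$ has the positive stable density $g$. With $\psi(y)=yg(y)$, a change of variables gives
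$$
f(x\mid h)=\frac{c}{\prod_vx_v}\int_0^\infty s^{-1-b}\prod_v\psi(sx_vh_v^{-1/a})\,ds .
$$
The function $\psi$ is positive and continuous, is $O(y^{-a})$ at infinity, and vanishes faster than any power at zero. Set $\psi(\infty)=0$. Some $h_v$ is at least $1/V$. Hence, for $x$ in a compact interior set, the integrand is at most $Cs^{-1-b}\min(s^{|b|+1},s^{-a})$. This is integrable since $a+b>0$, and dominated convergence applies. ∎

**Lemma 2** *For all $A,A'\in\Omega^K$, $\|P_A-P_{A'}\|_1\le N\sqrt V\rho(A,A')$. For $N\ge N_0$, $A\in\Omega^K$ and $A^*\in\mathcal K$, $\|P_A-P_{A^*}\|_1\ge c\rho(A,A^*)$.*

**Proof** The upper bound follows by conditioning on $\theta$. For the lower bound, we may take $N=N_0$ by marginalization. The Dirichlet moment formula gives the formal identity (Cifarelli and Regazzini, 1990)
$$
\sum_{j\ge0}\frac{(K\alpha)_j}{j!}\,\mathbb E_\theta\Big\langle z,\sum_k\theta_kA_k\Big\rangle^j=\prod_k(1-\langle z,A_k\rangle)^{-\alpha},
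$$
where $(\cdot)_j$ is the rising factorial. Taking logarithms shows that the tensors $M_j(A)=\sum_kA_k^{\otimes j}$, $j\le N$, are polynomial functions of $P_A$. It suffices to prove the bound for $M=(M_1,\dots,M_{N_0})$.

We claim that $M(A)=M(A^*)$ implies $\rho(A,A^*)=0$, and that the derivative of $M$ at $A^*$ is injective.

Suppose first that $N_0=K$. By Newton's identities, $M$ determines $\prod_k(1-\langle z,A_k\rangle)$ and hence its factors. A null direction $U$ of the derivative satisfies $\sum_k\langle z,A_k^*\rangle^{j-1}\langle z,U_k\rangle=0$ for $j\le K$. For generic $z$ this is an invertible Vandermonde system, so $U=0$.

In the linearly independent case, view tuples as $V\times K$ matrices. Equality of $M_2$ gives $A=A^*O$ with $O$ orthogonal. Equality of $M_3$ then gives $\sum_kO_k^{\otimes3}=\sum_ke_k^{\otimes3}$. Pairing with $O_l^{\otimes3}$ yields $\sum_kO_{kl}^3=1$, so each column $O_l$ is a coordinate vector. For a null direction $U$, the derivative of $M_2$ forces $U=A^*X$ for some matrix $X$. The derivative of $M_3$ gives $\sum_kz_k^2\langle z,X_k\rangle=0$ on $\mathbb R^K$, so $X=0$.

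If the bound failed, there would be a convergent sequence of optimally aligned pairs with $\|M(A)-M(A^*)\|/\|A-A^*\|\to0$. By the first claim, the two limits coincide. A limit point of the normalized differences then contradicts the second claim. ∎

We also use Le Cam's inequality $(\sum\sqrt{PP'})^2\le1-\|P-P'\|_1^2/4$, which implies $\kappa(P,P')\ge\|P-P'\|_1^2/8$.

### A.2 Bounds for marginal likelihoods

Let $R$ be the likelihood ratio of $(\mathcal I,\Phi)$ against the truth. Put
$$
Z(\mathcal A)=\int_{\mathcal A}R\,d\Pi,\qquad Z=\int R\,d\Pi,\qquad
\omega(\mathcal I)=\Pi(\mathcal I)\prod_p(D\ell_p)^{-\nu/2}.
$$
Since $Z(\mathcal A)/Z\le\{Z(\mathcal A)/Z\}^{4/9}$, Hölder's inequality gives
$$
\mathbb E\,\Pi(\mathcal A\mid\mathcal W)\le\Big\{\mathbb E[Z(\mathcal A)^\beta]\,(\mathbb E[Z^{-1}])^\beta\Big\}^{5/9}. \tag{A.2}
$$

**Lemma 3** *Let Assumption 1 hold.*

*(a) Let $\mathcal L_{\mathcal A}(\mathcal I)=\inf\{\mathcal L(\mathcal I,\Phi):(\mathcal I,\Phi)\in\mathcal A\}$. For a constant $c_1>0$,*
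$$
\mathbb E[Z(\mathcal A)^\beta]\le\sum_{\mathcal I}\omega(\mathcal I)^\beta\exp\{CS-c_1\mathcal L_{\mathcal A}(\mathcal I)\}.
$$

*(b) If $(\mathcal I^\circ,\Phi^\circ)$ has tuples in $\mathcal K$, $S^\circ$ pieces and loss $\mathcal L^\circ$, then $\mathbb E[Z^{-1}]\le N^{CS^\circ}e^{CN\mathcal L^\circ}/\omega(\mathcal I^\circ)$.*

**Proof** (a) Fix $\mathcal I$. For each piece $p$, partition $\Omega$ by a grid of mesh $(D\ell_p)^{-1/2}$ in the first $\nu$ coordinates. Let $\mathcal C$ be the part of $\mathcal A$ with this $\mathcal I$ and with $\phi_p\in E_p$ for given grid cells $E_p$. Suppose that $\Pi(\mathcal C)>0$, and choose a point $\Phi^{\mathcal C}$ in $\mathcal C$.

The ratio $Z(\mathcal C)/\Pi(\mathcal C)$ is the product, over the documents in order, of the predictive probability divided by the true probability. At moment $t$, the predictive law $\bar P$ is a mixture of laws $P_{\Phi_t}$ with $\Phi$ in $\mathcal C$. Applying both parts of Lemma 2 to the first $N_0$ words gives
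$$
\|\bar P-P_{\Phi_t^*}\|_1^2\ge c\rho^2(\Phi_t^{\mathcal C},\Phi_t^*)-C\sum_{p:\,t\in I_p}(D\ell_p)^{-1}.
$$
Over all documents, the last sums add up to $S$. By the inequalities of Hölder and Le Cam,
$$
\sum\bar P^\beta P^{1-\beta}\le\Big(\sum\sqrt{\bar PP}\Big)^{2/5}\le e^{-\|\bar P-P\|_1^2/20}.
$$
Successive conditioning therefore yields
$$
\mathbb E[Z(\mathcal C)^\beta]\le\Pi(\mathcal C)^\beta\exp\{CS-2c_1\mathcal L(\mathcal I,\Phi^{\mathcal C})\}.
$$

We sum these bounds, using subadditivity of $x\mapsto x^\beta$. With $\mu(E)=\sup_h\mathrm{PYP}(a,b,h)(E)$, the supremum being over interior $h$, we have $\Pi(\mathcal C)\le\Pi(\mathcal I)\prod_p\mu(E_p)$. Moreover,
$$
2\mathcal L(\mathcal I,\Phi^{\mathcal C})\ge\mathcal L_{\mathcal A}(\mathcal I)+D\sum_p\sum_{t\in I_p}\min_k\mathrm{dist}(E_p,\Phi_{t,k}^*)^2 .
$$
The sum over cells now factors over pieces. By Jensen's inequality in $t$, the factor of a piece with $m=D\ell_p$ is at most
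$$
K\sup_{y\in\Omega_{2\delta}}\sum_E\mu(E)^\beta e^{-c_1m\,\mathrm{dist}(E,y)^2}.
$$
Cells inside $\Omega_\delta$ have $\mu(E)\le Cm^{-\nu/2}$ by Lemma 1, and their Gaussian weights have a bounded sum. The other cells are at distance at least $\delta-Cm^{-1/2}$ from $y$, so they contribute at most $Cm^{\nu/2}e^{-cm}$. The factor is thus at most $Cm^{-\beta\nu/2}$, which proves (a).

(b) Let $\mathcal B$ be the set where $\mathcal I=\mathcal I^\circ$ and $\|\phi_p-\phi_p^\circ\|\le\delta(ND\ell_p)^{-1/2}$ for all $p$. Restricting each $h_k$ to a fixed interior ball and using Lemma 1 gives $\Pi(\mathcal B)\ge N^{-CS^\circ}\omega(\mathcal I^\circ)$, since $N\ge2$. On $\mathcal B$ we have $N\mathcal L\le2N\mathcal L^\circ+2\delta^2S^\circ$.

For $A\in\Omega_\delta^K$, joint convexity of $x^2/y$ and conditioning on $\theta$ give
$$
\sum_w\frac{P_{A^*}(w)^2}{P_A(w)}\le\{1+\rho^2(A,A^*)/\delta\}^N.
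$$
Hence $\mathbb E[R^{-1}]\le e^{N\mathcal L/\delta}$ on $\mathcal B$. Finally, $Z^{-1}\le\Pi(\mathcal B)^{-2}\int_{\mathcal B}R^{-1}d\Pi$ by Jensen's inequality. ∎

**Lemma 4** *Under Assumption 1, if $D$ exceeds a large constant, then $\mathbb E\,\Pi\{\mathcal L+S>CS^*\log(nN)\mid\mathcal W\}\le1/n$.*

**Proof** A row with $m\ge1$ changes is determined by its first $m$ segment lengths, whose sum is at most $T$. The sum of $\prod_{i\le m}\ell_i^{-2/5}$ over these rows is therefore at most
$$
e^m\Big(\sum_{\ell\ge1}\ell^{-2/5}e^{-m\ell/T}\Big)^m\le C^m(T/m)^{3m/5}.
$$
By (A.1), $w(m)^\beta\le(Cm/T)^{4m/5}$. For any constant $C'$ and all large $D$, it follows that
$$
\sum_{\mathcal I}\omega(\mathcal I)^\beta e^{C'S}\le\Big\{C\sum_{m\ge0}(CD^{-2/5})^m\Big\}^K\le C.
$$
For $\mathcal A=\{\mathcal L+S>z\}$, Lemma 3(a) now gives $\mathbb E[Z(\mathcal A)^\beta]\le Ce^{-c_1z}$. Since $\omega(\mathcal I^*)\ge n^{-CS^*}$, Lemma 3(b) at the truth gives $\mathbb E[Z^{-1}]\le(nN)^{CS^*}$. Apply (A.2). ∎

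### A.3 Matching fitted and true segments

Fix $(\mathcal I,\Phi)$ and suppose that $\Delta>0$. Call a moment $t$ *good* if $\rho(\Phi_t,\Phi_t^*)<\Delta/2$, and *bad* otherwise. Call a block *dead* if all its moments are bad. If there are $B$ bad moments and $u$ dead blocks, then
$$
B\le\frac{4\mathcal L}{D\Delta^2},\qquad u\le\frac BL. \tag{A.3}
$$

Cut all fitted and true pieces at the left endpoint of every dead block, and call the results *fragments*. This makes at most $Ku$ cuts in each of the two families. At most $Ku$ true fragments contain no good moment, because each such fragment contains a dead block.

At a good moment, each active fitted fragment has its vector at distance less than $\Delta/2$ from that of exactly one active true fragment. We call the two *partners*. This is a bijection between the active fragments.

The partner of a fitted fragment does not depend on the good moment. Indeed, two successive good moments of the fragment lie in the same block or in adjacent blocks, since otherwise it would have been cut. The two partners are at distance less than $\Delta$, so they belong to the same true piece, and no cut separates them.

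Consequently, the partners $p_1,\dots,p_m$ of a true fragment $q$, listed in time order, divide the good moments of $q$ into consecutive runs, and they contain no other good moments. Call endpoints $s\le t$ *linked* if $[s,t)$ contains no good moment. If $m\ge1$, the following pairs are linked:

- the left endpoints of $q$ and $p_1$;
- the right endpoint of $p_i$ and the left endpoint of $p_{i+1}$, for $i<m$;
- the right endpoints of $p_m$ and $q$.

Call the longest $p_i$ *main*, taking the first in case of a tie. All fitted fragments that are not main are *extra*, including those with no good moment. Let $r$ be their number. Then
$$
S\le S^*+Ku+r. \tag{A.4}
$$

If $r=u=0$, partnership is a bijection $q\mapsto p(q)$ of pieces, and $I_{p(q)}\triangle I_q^*$ consists of bad moments. Each bad moment belongs to $K$ true and $K$ fitted pieces. Separating good and bad moments and using (A.3), we obtain in this case
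$$
\sum_q\Big\{D\ell_q^*\|\phi_{p(q)}-\phi_q^*\|^2+D\Delta^2|I_{p(q)}\triangle I_q^*|\Big\}
\le\mathcal L+\tfrac94KBD\Delta^2\le10K\mathcal L. \tag{A.5}
$$

**Lemma 5** *Let Assumption 1, (C1) and (C2) hold with $C_0$ large. If $z\ge0$, $i\in\{0,1\}$ and $\mathcal A\subset\{S\le n^{1/10},\ \mathcal L\ge z,\ r+u\ge i\}$, then*
$$
\mathbb E[Z(\mathcal A)^\beta]\le\omega(\mathcal I^*)^\beta e^{CS^*-cz}n^{-i/10}.
$$

**Proof** Note that $n\ge D\ge C_0/2$ is large. For each $\mathcal I$ that occurs in $\mathcal A$, choose $\Phi$ with $(\mathcal I,\Phi)\in\mathcal A$ and $\mathcal L\le\mathcal L_{\mathcal A}(\mathcal I)+1$. All quantities below refer to this choice.

*Step 1: Compare the weights.* Put $\chi(\ell)=T^{-1}(D\ell)^{-\nu/2}\in[n^{-V},1]$. If $Q_k$ is the number of changes in row $k$, then $K^{-Q}Q!\le\prod_kQ_k!\le Q!$. Hence (A.1) gives
$$
\frac{\omega(\mathcal I)}{\omega(\mathcal I^*)}\le C^{S+S^*}\frac{Q!}{Q^*!}\,\frac{\prod_p\chi(\ell_p)}{\prod_q\chi(\ell_q^*)}.
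$$
By (A.4), $Q!/Q^*!\le n^{(r+Ku)/10}$. Replacing pieces by fragments and discarding the true fragments with no good moment costs a factor of at most $n^{Cu}$.

Consider a remaining true fragment with $m$ partners and $B_q$ bad moments. Its length is at most $m+B_q\le e^{m+B_q}$ times the length of its main partner. These exponents add up to at most $S+Ku+KB$. Therefore
$$
\frac{\omega(\mathcal I)}{\omega(\mathcal I^*)}\le e^{C(S^*+r+B+u\log n)}\prod_{p\text{ extra}}n^{1/10}T^{-1}(D\ell_p)^{-1/2}. \tag{A.6}
$$

*Step 2: Encode $\mathcal I$.* Mark $1$, $T+1$ and all true and fitted change times. The marks delimit $M\le S+S^*$ elementary intervals, each of which is wholly good or wholly bad. The *pattern* records the following for each interval in order, without its length:

- whether its left endpoint is a true change time, and which fitted rows change there;
- whether it is bad, and in which rows the active fitted fragment is extra.

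There are at most $\Lambda_0^M$ patterns with $M$ intervals, where $\Lambda_0=4^{K+1}$. The pattern determines the dead blocks, the pairs of marks that bound the fitted fragments, and the numbers $r$ and $u$.

We claim that the pattern, the lengths of the bad elementary intervals and the lengths of the extra fragments determine $\mathcal I$. Form the graph on the marks whose edges are the bad elementary intervals and the extra fragments. This graph is determined by the pattern, and its edges have known lengths. It suffices to connect every mark to one of the known points $\tau_0,\dots,\tau_{J+1}$.

Linked marks are connected. Start at the two ends of a true fragment with a good moment and move toward its main partner, alternating links and extra fragments. This reaches all endpoints of all its partners. Any remaining fitted fragment has no good moment. Its endpoints are linked to the right endpoint of the last preceding fragment in its row that has a good moment, or to $1$ if there is none. This proves the claim.

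*Step 3: Sum over the codes.* By (A.3), (C1) and (C2), $B+u\log n\le8\mathcal L/C_0$. Combine this with (A.4), (A.6) and $M\le S+S^*$. For large $C_0$, the term of $\mathcal I$ in Lemma 3(a) is at most
$$
\omega(\mathcal I^*)^\beta e^{CS^*-c_1z/2}\,(2\Lambda_0)^{-M}e^{-B}n^{-u}
\prod_{p\text{ extra}}C\{n^{1/10}T^{-1}(D\ell_p)^{-1/2}\}^{4/5}.
$$
Fix the pattern and sum freely over the lengths. Each bad interval contributes $\sum_{\ell\ge1}e^{-\ell}<1$. Each extra fragment contributes at most
$$
Cn^{2/25}T^{-4/5}D^{-2/5}\sum_{\ell\le T}\ell^{-2/5}\le Cn^{-3/25}\le n^{-1/10}.
$$
Every pattern that occurs has $n^{-u-r/10}\le n^{-i/10}$. The sum of $(2\Lambda_0)^{-M}$ over all patterns is at most one. ∎

Now assume (C3) as well. Then $CS^*\log(nN)\le C\log^2n\le n^{1/10}$, so Lemma 4 bounds the expected posterior probability of $\{S>n^{1/10}\}$ by $1/n$. Also $N^{CS^*}\le n^{C/C_0}$. Lemma 5, Lemma 3(b) at the truth and (A.2) give
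$$
\mathbb E\,\Pi(r+u\ge1\mid\mathcal W)\le Cn^{-c},
\qquad
\mathbb E\,\Pi(\mathcal L\ge z\mid\mathcal W)\le n^{-1}+N^{CS^*}e^{-cz}. \tag{A.7}
$$

### A.4 The proof of Theorem 1

**Part (i).** If $r=u=0$ and $\mathcal L<D\Delta^2/4$, there is no bad moment, so partners have identical segments. Apply (A.7) with $z=D\Delta^2/4$.

**Part (ii).** Let $\mathcal G=\{r=u=0,\ \mathcal L\le\log n\}$. By (A.7) and (C3), its complement has expected posterior probability at most $Cn^{-c}$. On $\mathcal G$, (A.3), (A.5) and (C2) give
$$
B<L/4,\qquad \|\phi_{p(q)}-\phi_q^*\|\le\eta\Delta,\qquad\text{where }\eta=(10K/C_0)^{1/2}.
$$

*Step 1: Describe the fit near a change.* Corresponding endpoints of $q$ and $p(q)$ are linked, so they differ by at most $B$. Each fitted change point is therefore within $B$ of a unique $\tau_j$. It joins the partner of a piece ending at $\tau_j$ to the partner of a piece starting there, so $1\le j\le J$.

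Near $\tau_j$, the fit is thus described by a *type* $\xi$: a bijection between the outgoing and incoming pieces, with an integer displacement for each pair. These fitted change points lie in different rows, since all fitted pieces are longer than $L/2$.

At a moment $t$ near $\tau_j$, the active fitted pieces are the partners of a hybrid $H_t$ determined by $\xi$. Let $A_t$ be the set of active true pieces. Let $\mathcal T$ be the set of these moments with $H_t\ne A_t$, and let $m=|\mathcal T|$. No displacement exceeds $m$ in absolute value, so at most $K!(2m+1)^K$ types have a given $m$. On $\mathcal G\cap\mathcal E$, some $j$ has a type with $m\ge1$.

*Step 2: Move the change points.* Let $\mathcal G_{j,\xi}$ be the part of $\mathcal G$ with type $\xi$ at $\tau_j$. Move the fitted change points near $\tau_j$ to $\tau_j$, keeping all vectors. This preserves the number of changes and the list of vectors in each row, so it preserves the prior. It is injective on $\mathcal G_{j,\xi}$, because the vector before each moved change identifies its outgoing partner, and $\xi$ then gives the displacement. Hence
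$$
\Pi(\mathcal G_{j,\xi}\mid\mathcal W)\le\min\Big\{1,\sup_x\Lambda(x)\Big\},
\qquad
\Lambda(x)=\prod_{t\in\mathcal T}\prod_{d=1}^D\frac{P_{H_t(x)}(W_{t,d})}{P_{A_t(x)}(W_{t,d})}.
$$
Here $x$ assigns to each of the at most $2K$ pieces involved a vector within $\eta\Delta$ of its true value. Write $x^*$ for the true assignment.

*Step 3: Remove the unknown vectors.* Split $\mathcal T$ into at most $K$ runs $g$ on which $(H_t,A_t)$ is constant. Let run $g$ contain $n_g$ documents, with empirical law $\widehat P_g$ and true law $P_g$. Let $\rho_g\ge\Delta$ and $\kappa_{(g)}\ge\kappa_j$ be the distance and the Chernoff information between its two hybrids at $x^*$. Lemma 2 gives $\rho_g^2\le C\kappa_{(g)}$.

For small $\eta$, all document probabilities involved are bounded below, since $N$ is fixed. The gradient of $\sum_w\widehat P_g(w)\log P_{H_t(x)}(w)$ along the simplices equals
$$
\sum_w\{\widehat P_g(w)-P_{H_t(x)}(w)\}\nabla\log P_{H_t(x)}(w).
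$$
Its norm is at most $C(\|\widehat P_g-P_g\|_1+\rho_g)$, and the same holds with $A_t$ in place of $H_t$. Thus
$$
\sup_x\log\Lambda(x)\le\log\Lambda(x^*)+C\eta\sum_gn_g\kappa_{(g)}+C\eta Y,
\qquad Y=\sum_gn_g\|\widehat P_g-P_g\|_1^2 .
$$
By Hoeffding's inequality, $\mathbb Ee^{cY}\le C$.

*Step 4: Apply the Chernoff bound.* Let $\Gamma=\max_{0\le s\le1}\{-\log\mathbb E\Lambda(x^*)^s\}$, attained at $s_0$. The function being maximized is a sum over runs of nonnegative concave functions with maxima $n_g\kappa_{(g)}$. Each of them is at least half its maximum at $s=1/2$. Therefore
$$
\Gamma\ge\tfrac12\sum_gn_g\kappa_{(g)},\qquad \Gamma\ge D\kappa_j\max(1,m/2).
$$
Use $\min(1,y)\le y^{(1-\varepsilon/2)s_0}$ and Hölder's inequality. When $C_0$ is large, so that $\eta$ is small,
$$
\mathbb E\,\Pi(\mathcal G_{j,\xi}\mid\mathcal W)
\le e^{-(1-\varepsilon/2)\Gamma+2C\eta\Gamma}\big(\mathbb Ee^{2C\eta Y/\varepsilon}\big)^{\varepsilon/2}
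\le Ce^{-(1-\varepsilon)\Gamma}.
$$
By (C1), we may assume that $(1-\varepsilon)D\kappa_j\ge1$. The sum over types with $m\ge1$ is then at most $Ce^{-(1-\varepsilon)D\kappa_j}$. Summing over $j$ proves (ii).

**Part (iii).** Conditions (C1)–(C3) and the bound $S\le KT\le n^{1/10}$ hold for large $D$. Write $Z_D$ and $\omega_D$ for $Z$ and $\omega(\mathcal I^*)$ at sample size $D$. As in (i), $\mathcal E\subset\{r+u\ge1\}\cup\{\mathcal L\ge D\Delta^2/4\}$. If the constant in the bound on $N_D$ is small, Lemmas 5 and 3(b) give
$$
\mathbb E[Z_D(\mathcal E)^\beta]=O(\omega_D^\beta D^{-1/10}),\qquad
\mathbb E[Z_{2D}^{-1}]=O(D^{1/40}/\omega_D).
$$
Both $Z_D(\mathcal E)$ and $Z_D$ are nonnegative martingales. Hence $Z_D(\mathcal E)^\beta$ is a supermartingale and $Z_D^{-1}$ is a submartingale. By the maximal inequalities, outside an event of probability $O(D^{-1/50})$,
$$
Z_{D'}(\mathcal E)\le\omega_DD^{-1/10}
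\quad\text{and}\quad
Z_{D'}^{-1}\le D^{1/20}/\omega_D
\qquad\text{for all }D\le D'\le2D.
$$
The posterior probability of $\mathcal E$ is then at most $D^{-1/20}$ throughout this range. Apply the Borel-Cantelli lemma along powers of two. ∎

### A.5 The proof of Theorem 2

Part (i) is Lemma 4. For part (ii), apply (A.7) with $z=C(S^*\log N+y)$ for a large $C$, and then use (A.5). ∎

### A.6 The proof of Theorem 3

**Part (i).** Since $L\ge2$, the $2^J$ truths have different multisets of segments. Their laws differ only at the moments $\tau_j$, where the documents follow $P^-=P_{A_j^-}$ or $P^+=P_{A_j^+}$. Under the uniform prior on these truths, the best success probability is $\prod_j(1-e_j)$, where
$$
e_j=\tfrac12\sum\min\{(P^-)^{\otimes D},(P^+)^{\otimes D}\}.
$$
Let $s\in(0,1)$ attain $\bar\kappa_j$, and let $\widetilde P=e^{\bar\kappa_j}(P^-)^{1-s}(P^+)^s$. By optimality of $s$, the variable $Y=\log(P^+/P^-)$ has mean zero under $\widetilde P$. Also $|Y|\le C\|P^+-P^-\|_1\le C\sqrt{\bar\kappa_j}$. For independent copies $Y_d$, Jensen's inequality gives
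$$
2e_j\ge e^{-D\bar\kappa_j}\,\mathbb E_{\widetilde P}\,e^{-|Y_1+\dots+Y_D|}
\ge e^{-D\bar\kappa_j-C\sqrt{D\bar\kappa_j}}
\ge c_\varepsilon e^{-(1+\varepsilon)D\bar\kappa_j}.
$$
The claim follows from $1-e_j\le e^{-e_j}$.

**Part (ii).** Let $\mathcal I^\circ$ have no changes, and let $\Phi^\circ$ be the tuple of the longer block. Vectors that are active together are uniformly separated, so the single jump has norm at most $C\Delta$. Hence $\mathcal L^\circ\le CDL\Delta^2$.

There are $K$ matrices with the true segments. By (A.1), each of them satisfies
$$
\omega(\mathcal I)/\omega(\mathcal I^\circ)\le CT^{-1}(DL)^{-\nu/2}\le Cn^{-1/2}.
$$
Lemma 3 and (A.2) give $\mathbb E\,\Pi(\mathcal E^c\mid\mathcal W)\le C(n^{-1/2}e^{CDL\Delta^2})^{4/9}$, which proves the claim.

**Part (iii).** *Step 1: Construct the truth.* Choose distinct interior vectors $y_0,\dots,y_K$. If $N<K$, choose them so that any $K$ are linearly independent. Let $F=\max_hf(y_0\mid h)>0$. By Lemma 1, there are a closed interior ball $U$ centered at $y_0$ and a closed interior ball $\mathcal H$ such that
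$$
f\le1.05F\ \text{ on }U\times\Omega,\qquad f\ge0.9F\ \text{ on }U\times\mathcal H. \tag{A.8}
$$
Let $\mathcal K$ consist of $(y_1,\dots,y_K)$ and all tuples obtained by replacing one entry with a point of $U$. It satisfies Assumption 1 when $U$ is small. Fix $y_0'\ne y_0$ in the interior of $U$.

Let $m=\lceil C_2\log n\rceil$, with $C_2$ chosen below. Place $\tau_1,\dots,\tau_{2m}$ as evenly as possible, which gives $L\ge cT/\log n$ when $T\ge C\log n$. Define the topics as follows.

- Topic 1 changes at $\tau_1,\dots,\tau_m$. Its first $m$ vectors alternate between $y_0$ and $y_0'$, and its last vector is $y_1$.
- Topic 2 changes at $\tau_{m+1},\dots,\tau_{2m}$. Its first vector is $y_2$, and the other $m$ alternate between $y_0$ and $y_0'$.
- Each topic $k\ge3$ is constantly $y_k$.

Then $\Delta\ge c$ and $S^*=K+2m$.

*Step 2: Construct a competitor.* Let $\mathcal G$ be the set where $\mathcal I=\mathcal I^*$ and every vector in rows 1 and 2 is within a small fixed distance of its true value. On $\mathcal G$, the $2m$ alternating vectors lie in $U$, and the other two lie in a fixed compact interior set.

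Write $\phi_{k,s}$ for the $s$th vector of row $k$. Given a point of $\mathcal G$ and a vector $z$ with $\|z-\phi_{2,1}\|\le1/n$, replace rows 1 and 2 by
$$
\begin{aligned}
&(\phi_{1,1},\dots,\phi_{1,m},\,z,\,\phi_{2,2},\dots,\phi_{2,m+1}) &&\text{with changes at }\tau_1,\dots,\tau_{2m},\\
&(\phi_{2,1},\,\phi_{1,m+1}) &&\text{with one change at }\tau_m.
\end{aligned}
$$
This map only permutes the vector coordinates. The unordered tuples are unchanged, except that $z$ replaces $\phi_{2,1}$ on $[\tau_m,\tau_{m+1})$. Since $z\ge(1-C/n)\phi_{2,1}$ in each coordinate, the likelihood is multiplied by at least $(1-C/n)^{nN}\ge c$.

By (A.1) and Stirling's formula, the prior probability of the change matrix is multiplied by
$$
\frac{w(2m)w(1)}{w(m)^2}\ge\frac cT\prod_{i=0}^{m-1}\frac{\lambda_0+m+i}{\lambda_0+i}\ge4^mT^{-C}.
$$
The vectors of a row have joint density $\int\prod_sf(\phi_{k,s}\mid h)\,\mathrm{Dir}(dh)$. By (A.8) and Lemma 1, the joint density of the two old rows is at most $C(1.05F)^{2m}$, and that of the two new rows is at least $c(0.9F)^{2m}$. The admissible vectors $z$ have volume at least $cn^{-\nu}$. Since $4(0.9/1.05)^2>e$, integration gives
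$$
Z\ge n^{-C_1}e^mZ(\mathcal G),
$$
with $C_1$ independent of $m$. Taking $C_2=C_1+1$, we obtain $\Pi(\mathcal G\mid\mathcal W)\le1/n$ for every corpus.

*Step 3: Bound the remaining mass.* By Lemma 4, $\mathcal L\le C\log^2n$ outside a set of expected posterior probability at most $1/n$. If also $\mathcal I=\mathcal I^*$, the tuples are constant on blocks, so for all $t$,
$$
\rho^2(\Phi_t,\Phi_t^*)\le\frac{\mathcal L}{DL}\le\frac{C\log^3n}{n}.
$$
For large $n$, every moment is then good. Since $S=S^*$, Appendix A.3 gives $r=u=0$, and partners have identical segments. Each segment of rows 1 and 2 occurs only once in $\mathrm{Seg}(\mathcal I^*)$, so the parameter lies in $\mathcal G$.

Thus $\mathbb E\,\Pi(\mathcal I=\mathcal I^*\mid\mathcal W)\le2/n$. Every matrix with the true segments is a row permutation of $\mathcal I^*$, and so $\mathbb E\,\Pi(\mathcal E^c\mid\mathcal W)\le2K!/n$. ∎

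### A.7 The proof of Theorem 4

Draw $(\mathcal I,\Phi)$ from the prior, and draw the growing corpus from the model. For each interval $I$, put
$$
\Xi_I=\sum_{p:\,I_p=I}\phi_p\phi_p^\top .
$$
The sum of the entries of $\Xi_I$ is the multiplicity of $I$ in $\mathrm{Seg}(\mathcal I)$. If this multiplicity is one, the row sums give the vector. We show that $\Xi=(\Xi_I)$ is almost surely a measurable function of the infinite corpus.

By the strong law, the corpus determines the law of the first $N_1$ words at each moment. In the first two cases of the theorem, Lemmas 1 and 2 show that these laws almost surely determine every unordered tuple. Different pieces almost surely have different vectors, so $\Xi$ is determined.

In the third case, the identity in the proof of Lemma 2 shows that the two-word laws determine $G_t=\sum_{p:\,t\in I_p}\phi_p\phi_p^\top$. For $s\le t$, let $X$ have as columns the vectors of the pieces active at $s$ or at $t$. There are at most $2K\le V$ columns, so $X$ almost surely has full column rank.

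Write $G_s=XE_sX^\top$ and $G_t=XE_tX^\top$ with diagonal zero-one matrices $E_s,E_t$, whose sum is invertible. Denote the Moore-Penrose inverse by $+$. Twice the parallel sum of $G_s$ and $G_t$ (Anderson and Duffin, 1969) is
$$
F_{s,t}:=2G_s(G_s+G_t)^+G_t=2XE_s(E_s+E_t)^{-1}E_tX^\top=\sum_{p:\,s,t\in I_p}\phi_p\phi_p^\top .
$$
Set $F_{s,t}=0$ if $s=0$ or $t=T+1$. Inclusion-exclusion gives
$$
\Xi_{\{s,\dots,t\}}=F_{s,t}-F_{s-1,t}-F_{s,t+1}+F_{s-1,t+1}.
$$

Thus $\Xi$ is determined in all three cases. By Lévy's upward theorem, the posterior probability of an event determined by $\Xi$ converges almost surely to its indicator. Apply this to the finitely many values of $\mathrm{Seg}(\mathcal I)$ and to a countable base of open sets for $\Xi$. Fubini's theorem gives both conclusions for $\Pi$-almost every parameter. Every $\mathcal I^*$ has positive prior probability, and by Lemma 1 the conditional prior of $\Phi$ is equivalent to Lebesgue measure. ∎

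## References

A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *Advances in Neural Information Processing Systems 25*, 2012.

W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26:576–594, 1969.

D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022, 2003.

A. Bose and S. S. Mukherjee. Changepoint analysis of topic proportions in temporal text data. arXiv:2112.00827, 2021.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18:429–442, 1990.

D. Do, S. Chakraborty, J. Terhorst, and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.

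J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, pages 23–27, 1949.

H. Gao, H. Ye, Q. Nie, and A. Qu. Dynamic topic modeling with a higher-order hypergraphical representation. arXiv:2605.28269, 2026.

N. Guha and J. Datta. On posterior consistency of Bayesian changepoint models. arXiv:2102.12938, 2021.

H. Lian. Posterior convergence and model estimation in Bayesian change-point problems. *Electronic Journal of Statistics*, 4:239–253, 2010.

X. Lu, Y. Guo, J. Chen, and F. Wang. Topic change point detection using a mixed Bayesian model. *Data Mining and Knowledge Discovery*, 36:146–173, 2022.

R. Martin and W. Shen. Asymptotically optimal empirical Bayes inference in a piecewise constant sequence model. arXiv:1712.03848, 2017.

V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.

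X. Nguyen. Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21:618–646, 2015.

D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, 49:1837–1848, 2001.

J. Pitman and M. Yor. The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, 25:855–900, 1997.

M. Stephens. Dealing with label switching in mixture models. *Journal of the Royal Statistical Society, Series B*, 62:795–809, 2000.

N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *Annals of Statistics*, 51:1586–1610, 2023.

S. Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32:2028–2043, 2004.

F. Wang, Z. Zhao, R. Ye, X. Gu, and X. Lu. Fine-grained change point detection for topic modeling with Pitman-Yor process. *Journal of Machine Learning Research*, 26:1–53, 2025.

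Y. Wang. Convergence rates of latent topic models under relaxed identifiability conditions. *Electronic Journal of Statistics*, 13:37–66, 2019.

Y. Zhang, Z. Cen, and H. Cho. Detection and mode-identification of multiple change points in tensor factor models. arXiv:2604.11300, 2026.
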